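\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\GG}{\mathcal G}
\newcommand{\PP}{\mathcal P}
\newcommand{\vep}{\varepsilon}
\newcommand{\hel}{\operatorname{hel}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Ent}{\operatorname{Ent}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Estimation of the minimal risk]{Necessary and sufficient conditions for estimating the minimal risk in statistical learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

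\begin{document}

\begin{abstract}
We characterize the learning machines with bounded loss whose minimal risk can be estimated in a distribution-free way. They are exactly those whose risk-level sets satisfy an approximate Helly theorem. The associated Helly number determines the sample size required by the Empirical Risk Principle (ERP): for precision $\vep$ it lies between $\hel(\vep)$ and $\hel(\vep/3)/\vep^2$, up to a logarithmic factor. The Helly number is thus to the ERP what the fat-shattering dimension is to uniform convergence. A second, equivalent condition is a colorful Helly theorem involving only single observations; the sample size is at most quadratic in the number of colors, up to logarithms, and this exponent is sharp. Finally we exhibit a countable machine whose minimal risk is estimated at the rate $\sqrt{\log n/n}$, although no algorithm can learn it.
\end{abstract}
\maketitle

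\section{Introduction}

\subsection{The Empirical Risk Principle (ERP) and its two error probabilities}

A learning machine is described by a loss function $Q(z,\theta)$ of an observation $z\in S$ and a parameter $\theta\in\Theta$. If the observations have law $\mu$, the best performance of the machine is its \emph{minimal risk}
$$
R_*(\mu)=\inf_{\theta\in\Theta}\int_S Q(z,\theta)\,\mu(dz).
$$
Let $L_n=\frac1n\sum_{i=1}^n\delta_{Z_i}$ be the empirical distribution of an i.i.d.\ sample from $\mu$. Then $R_*(L_n)$ is the minimal empirical risk. Following Wu and Yang \cite{WY}, we say that the ERP holds when
$$
\aligned
p_+(n,\vep)&=\pp\big(R_*(\mu)>R_*(L_n)+\vep\big),\\
p_-(n,\vep)&=\pp\big(R_*(\mu)<R_*(L_n)-\vep\big)
\endaligned
$$
vanish as $n\to\infty$ for each $\vep>0$.

It is shown in \cite{WY} that $p_-$ can be bounded without any reference to the size of the machine, and that $p_+$ is small once $n$ is large compared with a box dimension of $\Theta$. The latter condition is only sufficient. We ask \emph{which property of the machine decides whether $p_+$ is small, and from which sample size on}.

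\subsection{Conditions based on uniform convergence}

The VC dimension, metric entropies and the box dimension all control $p_+$ through the uniform law of large numbers. For bounded losses, the distribution-free form of that law is equivalent to the finiteness of the fat-shattering dimension at every scale (Alon, Ben-David, Cesa-Bianchi and Haussler \cite{ABCH}). The ``key theorem'' of Vapnik and Chervonenkis \cite[Chapter 2]{Vapnik} shows that one-sided uniform convergence is necessary for a strengthened ERP, which is required of every subclass obtained by deleting the parameters of small risk.

For the ERP itself, uniform convergence is not necessary, and the exceptions include central examples. Shalev-Shwartz, Shamir, Srebro and Sridharan \cite{SSSS} proved that every learnable problem satisfies the ERP, and that convex Lipschitz losses on a Hilbert ball are learnable although uniform convergence fails for them. As far as we know, no structural condition has been shown to be both necessary and sufficient for the ERP with a general loss.

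\subsection{Some recent progress}

Kong and Valiant \cite{KV} found linear models in which the minimal risk can be estimated from polynomially fewer observations than learning requires. M\"uller, Luo and Barber \cite{MLB} studied distribution-free confidence bounds for $R_*(\mu)$ for general machines, and showed that a valid lower bound computed from $n$ observations can hardly exceed $R_*(L_N)$ when $N\gg n^2$. Ben-David {\it et al.} \cite{BHMSY} proved that learnability for general losses can be independent of the ZFC axioms, and deduced that no dimension of finite character can be proved to characterize it.

Helly numbers appear in the work of Bousquet, Hanneke, Moran and Zhivotovskiy \cite{BHMZ}, where they govern a logarithmic factor in the proper learning of VC classes. Approximate Helly theorems, in which the dimension plays no role, were introduced by Adiprasito {\it et al.} \cite{ABMT}. The two results closest to ours come from geometry.
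\begin{itemize}
\item Ivanov \cite{Ivanov} proved that a Banach space satisfies an approximate Helly theorem if and only if it has non-trivial type. This is essentially the qualitative part of Theorem \ref{thmA} for linear losses on a unit ball. There symmetry makes the ERP equivalent to uniform convergence, which is false for a general machine.
\item Holmsen \cite{Holmsen} proved that in any set system an exact colorful Helly theorem implies a fractional one. Theorem \ref{thmB}(3) is a statistical relative of that implication.
\end{itemize}

\subsection{Purposes of this work}

We have three aims:
\begin{enumerate}
\item to prove that the distribution-free ERP is equivalent to a Helly property of the risk-level sets, with upper and lower bounds on the sample size that are both linear in the Helly number, up to a logarithm (Theorem \ref{thmA});
\item to give an equivalent condition that involves only the values of the loss at single observations (Theorem \ref{thmB} and Corollary \ref{corEq});
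\item to show that these conditions do not imply learnability, so that the implication proved in \cite{SSSS} has no converse, even for countable machines (Theorem \ref{thmC}).
\end{enumerate}

\subsection{Organization}

Section 2 introduces the Helly number and states the main theorem. Section 3 contains the colorful condition and the comparison with learning. The proofs occupy Sections 4 and 5. A counting lemma and an example are placed in the Appendix.

\medskip
\noindent{\bf Notations.}
\begin{itemize}
\item $\mu(h)=\int h\,d\mu$ and $\|\mu-\nu\|_{TV}=\sup_E|\mu(E)-\nu(E)|$.
\item $\PP(T)$ is the set of finitely supported probability measures on $T$, and $\PP_k(T)$ is the subset of those with at most $k$ atoms.
\item $H(\cdot|\cdot)$ is the relative entropy, $\Ent$ the Shannon entropy and $I(\cdot\,;\cdot)$ the mutual information.
\item $C$ denotes an absolute constant.
\end{itemize}

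\section{The Helly number and two-sided estimates of the bias}

\subsection{Framework}

Our standing assumption is the following.

\medskip
\noindent{\bf (H)} {\it $S$ and $\Theta$ are non-empty sets, and $Q$ maps $S\times\Theta$ into $[0,1]$.}
\medskip

We work with laws $\mu\in\PP(S)$, so that no measurability question arises. General laws and unbounded losses are discussed in Remark \ref{rmkGen}.

Let $\HH=\{Q(\cdot,\theta);\ \theta\in\Theta\}$ and let $\KK$ be its convex hull. An element of $\KK$ is the loss function of a randomized parameter. We have
$$R_*(\mu)=\inf_{h\in\HH}\mu(h)=\inf_{h\in\KK}\mu(h),$$
and we use the same formula for finite positive measures. The functional $R_*$ is concave, and $1$-Lipschitz on $\PP(S)$ for $\|\cdot\|_{TV}$. Put
$$
\phi_\mu(n)=\ee R_*(L_n),\qquad b_n=\sup_{\mu\in\PP(S)}\big(R_*(\mu)-\phi_\mu(n)\big).
$$
We call $b_n$ the \emph{bias}, and we let $n(\vep)=\min\{n;\ b_n\le\vep\}$, with $\min\emptyset=\infty$.

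\subsection{Some known results}

The measure $L_{n+1}$ is the average of its leave-one-out versions. By concavity, $\phi_\mu(n)$ is therefore non-decreasing in $n$, and it is at most $R_*(\mu)$. If $\mu$ has $M$ atoms, the Cauchy--Schwarz inequality gives
\begin{equation}\label{atoms}
R_*(\mu)-\phi_\mu(n)\le\ee\|L_n-\mu\|_{TV}\le\tfrac12\sqrt{M/n}.
\end{equation}

We use the bounded differences inequality \cite[Section 6.1]{BLM} in the following form. If a function $\xi$ of $m$ independent variables varies by at most $1/m$ when one variable is changed, then
\begin{equation}\label{McD}
\ee e^{\lambda(\xi-\ee\xi)}\le e^{\lambda^2/(8m)},\qquad\lambda\in\rr.
\end{equation}
By Hoeffding \cite[Theorem 4]{Hoeffding}, \eqref{McD} also holds for the mean of $m$ values drawn without replacement from a population in $[0,1]$. The expected maximum of $M$ centered variables satisfying \eqref{McD} is at most $\sqrt{\log M/(2m)}$.

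Applying \eqref{McD} to $R_*(L_n)$, we obtain for $x>0$
\begin{equation}\label{conf}
p_-\Big(n,\sqrt{\tfrac{x}{2n}}\Big)\le e^{-x},\qquad
p_+\Big(n,\,b_n+\sqrt{\tfrac{x}{2n}}\Big)\le e^{-x}.
\end{equation}
In the other direction, if $b_n>\vep+\sqrt{x/(2n)}$, then $p_+(n,\vep)\ge1-e^{-x}$ for some $\mu$. Hence \emph{the ERP holds uniformly in $\mu$ if and only if $b_n\to0$}, and the whole problem is to estimate $b_n$.

The next lemma is the usual birthday argument, used in this context in \cite{SSSS,MLB}.

\begin{lem}\label{lemRes}
Let $\rho_1,\dots,\rho_J$ be i.i.d.\ random probability measures with mean $\mu$, and let $\mu'$ be their average. A sample of size $n$ from $\mu'$ can be coupled with an i.i.d.\ sample from $\mu$ so that the expected number of positions where they differ is at most $n^2/(2J)$. In particular,
$$\ee\phi_{\mu'}(n)\le\phi_\mu(n)+\frac{n}{2J}.$$
\end{lem}

\begin{proof}
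Draw each observation by choosing a uniform label $j\le J$ and then a point from $\rho_j$. Replace each observation whose label has already occurred by a fresh draw from $\mu$. Given the labels, the result is i.i.d.\ with law $\mu$. The expected number of replacements is at most $\binom n2/J$, and each of them changes $R_*(L_n)$ by at most $1/n$.
\end{proof}

\subsection{Risk-level sets and their Helly number}

A \emph{constraint} is a pair $(\mu,t)\in\PP(S)\times\rr$. It stands for the risk-level set $\{h\in\KK;\ \mu(h)\le t\}$. The \emph{violation} of a finite non-empty family $A=\{(\mu_i,t_i)\}$ is
$$
V(A)=\inf_{h\in\KK}\max_i\big(\mu_i(h)-t_i\big).
$$
It is the amount by which the levels must be raised for the sets to meet. By the minimax theorem,
\begin{equation}\label{minimax}
V(A)=\max_w\Big\{R_*\Big(\sum_iw_i\mu_i\Big)-\sum_iw_it_i\Big\},
\end{equation}
where $w$ runs over the probability vectors.

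\begin{defn}[Helly defect and Helly number]
For $k\ge1$ and $\vep>0$, set
$$
\gamma_k=\sup_A\Big\{V(A)-\max_{A'\subset A,\ 1\le|A'|\le k}V(A')\Big\},\qquad
\hel(\vep)=\min\{k;\ \gamma_k\le\vep\}.
$$
\end{defn}

Thus $\gamma_k$ is the infimum of the numbers $\gamma$ for which the following Helly theorem is true: \emph{if every $k$ members of a finite family of risk-level sets meet, then all of them meet after the levels are raised by $\gamma$}. No sampling enters this definition.

\subsection{The Helly number determines the sample size}

Here is our main result.

\begin{thm}\label{thmA}
Assume {\bf (H)}. For all $n\ge2$ and $k\ge1$,
\begin{equation}\label{main}
\gamma_n\ \le\ b_n\ \le\ 2\gamma_k+20\sqrt{\frac{k\log n}{n}},
\end{equation}
and the first inequality also holds for $n=1$. Consequently, for $0<\vep<1$,
\begin{equation}\label{main2}
\hel(\vep)\ \le\ n(\vep)\ \le\ C\,\frac{\hel(\vep/3)}{\vep^2}\,\log\frac{2\hel(\vep/3)}{\vep}.
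\end{equation}
\end{thm}

The proof is given in Section 4. Together with \eqref{conf}, the theorem provides an explicit confidence interval for the minimal risk of any machine.

\begin{rmk}[Sharpness]\label{rmkCube}
Let $S=\{1,\dots,d\}\times\{0,1\}$ with $d\ge2$, and take all classifiers with the $0$--$1$ loss. Then $\KK$ is a cube, with coordinates $x_i=h(i,1)=1-h(i,0)$.
\begin{enumerate}
\item Helly's theorem gives $\gamma_{d+1}=0$. Under the uniform law the bias equals $\frac12\sum_i\ee|L_n(i,0)-L_n(i,1)|$, which is of order $\sqrt{d/n}$ for $n\ge d$. So the term $\sqrt{k/n}$ in \eqref{main} and the factor $\vep^{-2}$ in \eqref{main2} are needed.
\item The constraints $x_i\le0$, $1\le i\le d$, together with $\frac1d\sum_i(1-x_i)\le\frac12$, have violation $\frac14$, while any $\lfloor d/2\rfloor$ of them can be satisfied. With \eqref{atoms}, this shows that $\hel(1/5)$ and $n(1/5)$ are both of order $d$.
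\item For constraints carried by single observations, pairwise intersection already implies global intersection, whatever $d$ is. So the definition of $\gamma_k$ cannot be restricted to Dirac measures.
\end{enumerate}
We do not know whether the logarithm and the constant $2$ in \eqref{main} are needed.
\end{rmk}

\begin{rmk}[General laws and unbounded losses]\label{rmkGen}
Let $\mu$ be any probability measure on a measurable space $S$. Suppose that every $h\in\HH$ is the pointwise limit of a sequence taken from a fixed countable set of measurable members of $\HH$. Lemma \ref{lemRes} with $\mu'=L_N$ gives
$$\phi_\mu(N)-\phi_\mu(n)\le b_n+n/(2N).$$
Hence $R_*(\mu)-\phi_\mu(n)\le b_n$ as soon as $\phi_\mu(N)\to R_*(\mu)$, however slowly. This is the case for every discrete law, and for every law when $\Theta$ is a compact metric space and $Q$ is continuous in $\theta$. In the latter situation all our results hold with the supremum in $b_n$ taken over all laws.

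If $Q$ is unbounded, with $|Q(z,\theta)|\le Q^*(z)$, apply \eqref{main} after rescaling to $Q\mathbf 1_{\{Q^*\le L\}}$, and call $\gamma_k^L$ the Helly defect of this truncated loss. The bias at $\mu\in\PP(S)$ is then at most
$$2\gamma_k^L+40L\sqrt{k\log n/n}+2\mu\big(Q^*\mathbf 1_{\{Q^*>L\}}\big).$$
\end{rmk}

\section{Conditions on single observations, and comparison with learning}

\subsection{The colorful Helly defect}

A \emph{point constraint} is a pair $(z,t)\in S\times\rr$, standing for the condition $h(z)\le t$. Remark \ref{rmkCube}(3) shows that a Helly theorem for point constraints does not control the bias. We now show that a colorful one does.

Let $\GG$ be $\HH$ or $\KK$. For a finite non-empty family $A$ of point constraints, put
$$V_\GG(A)=\inf_{h\in\GG}\max_{(z,t)\in A}\big(h(z)-t\big).$$
A \emph{transversal} of the families $A_1,\dots,A_k$ (the ``colors'') is a family $\{a_1,\dots,a_k\}$ with $a_i\in A_i$ for each $i$.

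\begin{defn}[Colorful Helly defect]
$$
\kappa_k(\GG)=\sup_{A_1,\dots,A_k}\Big\{\min_{i\le k}V_\GG(A_i)-\max_{A'\text{ transversal}}V_\GG(A')\Big\}.
$$
\end{defn}

In words: if every transversal can be satisfied, then one whole color can be satisfied up to $\kappa_k(\GG)$. Taking $A_1=\dots=A_k=A$ shows that $\kappa_k(\GG)\ge0$ and that
\begin{equation}\label{uncolor}
V_\GG(A)\le\kappa_k(\GG)+\max_{A'\subset A,\ 1\le|A'|\le k}V_\GG(A').
\end{equation}

\begin{thm}\label{thmB}
Assume {\bf (H)}. For all $n\ge2$ and $k\ge1$:
\begin{enumerate}
\item $\displaystyle\kappa_k(\KK)\le b_n+\frac{n}{2k}$;
\item $\displaystyle b_n\le2\kappa_k(\KK)+13\Big(\frac{k^2\log^3(n+1)}{n}\Big)^{1/4}$;
\item $\displaystyle b_n\le2\kappa_k(\HH)+13\Big(\frac{k^4\log^3(n+1)}{n}\Big)^{1/4}$.
\end{enumerate}
\end{thm}

The proof is given in Section 5.

\begin{rmk}
The ratio $k^2/n$ in part (2) is the right one. Proposition \ref{propSq} gives machines with $2\kappa_k(\KK)\le1/10$ and $b_n\ge1/4$ for all $n$ up to a constant times $k^2$. We do not claim that the exponent $1/4$, or the power $k^4$ in part (3), is optimal.
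\end{rmk}

\begin{rmk}
Part (3) involves no randomized parameters. It turns any colorful Helly theorem for the sets $\{\theta;\ Q(z,\theta)\le t\}$ into an ERP.

For example, Lov\'asz's theorem \cite{Barany} states that if all transversals of $p+1$ finite families of convex sets in $\rr^p$ have non-empty intersection, then so does one of the families. Hence $\kappa_{p+1}(\HH)=0$ for every loss that is quasi-convex in $\theta\in\rr^p$, with no continuity assumption. This covers $Q(z,\theta)=\mathbf 1_{\{\theta\notin z\}}$, where $z$ ranges over the convex sets, a class of infinite VC dimension when $p\ge2$.

In part (1), on the other hand, $\KK$ cannot be replaced by $\HH$. For $Q(z,\theta)=\mathbf 1_{\{z=\theta\}}$ on $M\ge2$ points we have $\kappa_{M-1}(\HH)=1$, whereas $b_n\le n^{-1/2}$ for every $M$.
\end{rmk}

\subsection{Characterization of the ERP}

Let
$$e_n=\inf_{\hat R}\sup_{\mu\in\PP(S)}\ee\big|\hat R(Z_1,\dots,Z_n)-R_*(\mu)\big|$$
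be the minimax error over all estimators of the minimal risk.

\begin{cor}\label{corEq}
Under {\bf (H)}, the following properties are equivalent:
\begin{enumerate}
\item the ERP holds uniformly in $\mu\in\PP(S)$;
\item the minimal risk can be estimated by some method, i.e.\ $e_n\to0$;
\item $\hel(\vep)<\infty$ for every $\vep>0$;
\item $\kappa_k(\KK)\to0$ as $k\to\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
Property (1) means that $b_n\to0$. It is equivalent to (3) by Theorem \ref{thmA} and to (4) by Theorem \ref{thmB}. It implies (2), since $e_n\le b_n+1/(2\sqrt n)$ by \eqref{McD}.

For the converse we argue as in \cite{SSSS,MLB}. Let $\hat R$ have error at most $e$; we may assume that its values lie in $[0,1]$. By Lemma \ref{lemRes} with $\mu'=L_N$, its expectation changes by at most $n^2/(2N)$ when its input is drawn from $L_N$ instead of $\mu$. The two expectations are within $e$ of $\phi_\mu(N)$ and of $R_*(\mu)$ respectively. Hence $b_N\le2e_n+n^2/(2N)$, and (2) implies (1).
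\end{proof}

\subsection{The efficiency of a machine can be verified without learning it}

The usual way to certify that $R_*(\mu)$ is small is to train a parameter and test it on fresh data. The next theorem shows that certification can be easy while training is impossible.

\begin{thm}\label{thmC}
There is a machine with $S$ and $\Theta$ countable and $Q\in\{0,1\}$ such that, for every $n\ge1$:
\begin{enumerate}
\item $b_n\le6\sqrt{\log(2n)/n}$;
\item every learning rule $\hat\theta_n=\hat\theta_n(Z_1,\dots,Z_n)\in\Theta$, randomized or not, satisfies
$$\sup_{\mu\in\PP(S):\ R_*(\mu)=0}\ \ee\int_SQ(z,\hat\theta_n)\,\mu(dz)\ge\frac12.$$
\end{enumerate}
\end{thm}

A separation for sets $S$ of very large cardinality can be read from \cite{BHMSY}, but it disappears on countable sets. Ours is of a finite nature: for each $d$ the proof gives a finite machine that satisfies (1) and needs of the order of $d$ observations to be learned. We use the complexes of Januszkiewicz and \'Swi\c{a}tkowski \cite{JS03,JS06}. They were brought into learning theory by Brukhim {\it et al.} \cite{BCDMY}, to show that a finite Natarajan dimension does not imply multiclass learnability.

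\medskip
\noindent{\bf Conclusion:} {\it the minimal risk of a machine can be estimated exactly when its Helly number is finite at every scale. This is strictly weaker than learnability, which is itself strictly weaker than uniform convergence.}

\section{Proof of Theorem \ref{thmA}}

\subsection{The lower bound}

This is Maurey's empirical method \cite{Pisier}. Let $A=\{(\mu_i,t_i)\}$, let $w$ attain the maximum in \eqref{minimax}, and put $\mu=\sum_iw_i\mu_i$. Draw i.i.d.\ indices $i_1,\dots,i_n$ from $w$, and then independent $Z_j\sim\mu_{i_j}$. The $Z_j$ are i.i.d.\ with law $\mu$.

Let $A'$ consist of the constraints drawn. By \eqref{minimax} and Jensen's inequality,
$$
V(A')\ge R_*\Big(\frac1n\sum_j\mu_{i_j}\Big)-\frac1n\sum_jt_{i_j}
\ge\ee\big[R_*(L_n)\,\big|\,i_1,\dots,i_n\big]-\frac1n\sum_jt_{i_j}.
$$
Taking expectations gives $\ee V(A')\ge\phi_\mu(n)-\sum_iw_it_i\ge V(A)-b_n$. Therefore $\gamma_n\le b_n$.

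\medskip
For the upper bound we use the Helly property twice. The first use replaces $\mu$ by a law with polynomially many atoms. The second shows that a polynomial increase of the sample size hardly changes $\phi_\mu$.

\subsection{Unbiased sparsification}

\begin{lem}\label{lemSp}
Let $T$ be a finite set and let $F$ be a continuous function on $\PP(T)$. Suppose that for every $s:T\to\rr$,
\begin{equation}\label{hypSp}
\max_{\rho\in\PP(T)}\big(F(\rho)-\rho(s)\big)\le\gamma+\max_{\rho\in\PP_k(T)}\big(F(\rho)-\rho(s)\big).
\end{equation}
Then for each $\mu\in\PP(T)$ there is a random $\rho\in\PP_k(T)$, taking finitely many values, such that $\ee\rho=\mu$ and $\ee F(\rho)\ge F(\mu)-\gamma$.
\end{lem}

\begin{proof}
Let $\Gamma$ be the convex hull of $\{(\rho,y);\ \rho\in\PP_k(T),\ y\le F(\rho)\}$. It is the sum of a compact set and a half-line, so it is closed. We must show that it contains $(\mu,F(\mu)-\gamma)$. If it does not, there are $a\ge0$ and $s:T\to\rr$ with
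$$a\big(F(\mu)-\gamma\big)-\mu(s)>\max_{\rho\in\PP_k(T)}\big(aF(\rho)-\rho(s)\big).$$
Since $\mu$ is an average of Dirac measures, $a\ne0$. Dividing by $a$ contradicts \eqref{hypSp}.
\end{proof}

\subsection{Random risk-level sets}

\begin{prop}\label{propKey}
For $\mu\in\PP(S)$ and $1\le k\le n\le N$ with $N\ge3$,
$$\phi_\mu(N)-\phi_\mu(n)\le\gamma_k+8\sqrt{\frac{k\log N}{n}}.$$
\end{prop}

\begin{proof}
We restrict all functions to the finite set $\supp\mu$ and replace $\KK$ by its closure. This changes neither $R_*$ nor $V$, and all infima are now attained.

Put $m=\lfloor n/k\rfloor\ge n/(2k)$ and $\tau=\phi_\mu(km)\le\phi_\mu(n)$. By a \emph{batch} we mean the empirical distribution of $m$ i.i.d.\ observations from $\mu$. Take independent batches $B_1,\dots,B_N$ and the family $A=\{(B_i,0);\ i\le N\}$. Uniform weights in \eqref{minimax} give $\ee V(A)\ge\phi_\mu(Nm)\ge\phi_\mu(N)$. By the definition of $\gamma_k$ and \eqref{minimax},
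\begin{equation}\label{defU}
\phi_\mu(N)\le\gamma_k+\ee U,\qquad U:=\max R_*\Big(\sum_{l=1}^kw_lB_{i_l}\Big).
\end{equation}
The maximum runs over distinct indices $i_1,\dots,i_k$ and probability vectors with $w_1\ge\dots\ge w_k$.

We must show that $\ee U$ is close to $\tau$. A direct union bound fails: there are about $N^k$ choices of indices, whereas a single large weight produces fluctuations of order $m^{-1/2}$. We therefore reveal the batches in order of decreasing weight and pay for one choice at a time.

\smallskip
{\bf Step 1 (a control problem).} Call a sequence of weights \emph{admissible} if its terms are non-negative multiples of $1/(km)$ with sum at most $1$. A \emph{history} of length $l$ is a sequence $\omega=(w_1,\beta_1,\dots,w_l,\beta_l)$, where the weights are admissible and the $\beta_j$ are possible values of a batch. Define by backward induction
$$
F_k(\omega)=\inf_{h\in\KK}\sum_{l=1}^kw_l\big(\beta_l(h)-\tau\big),\qquad
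F_{l-1}(\omega)=\max_w\ \ee F_l(\omega,w,B).
$$
Here $B$ is a fresh batch, and $w$ runs over the values that keep the weights admissible. We claim that
\begin{equation}\label{F0}
F_0\le\sqrt{\frac{\log k}{2m}}+\frac1{2\sqrt m}.
\end{equation}

Indeed, $F_0=\ee F_k(w_1,B_1,\dots,w_k,B_k)$, where each $w_l$ is chosen optimally given the past. Let $\bar B=\frac1k\sum_{l\le k}B_l$, and let $\hat h$ be a minimizer of $\bar B(h)$ that depends only on $\bar B$. Whatever the weights are,
$$
F_k\le\Big(\max_{l\le k}B_l(\hat h)-\tau\Big)^+\le\max_{l\le k}\,(B_l-\bar B)(\hat h)+|R_*(\bar B)-\tau|,
$$
because the last maximum is non-negative. Given $\bar B$, each $B_l$ is a sample of size $m$ drawn without replacement from the $km$ pooled observations. So the first term has mean at most $\sqrt{\log k/(2m)}$. The second has mean at most $1/(2\sqrt{km})$ by \eqref{McD}. This proves \eqref{F0}.

\smallskip
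{\bf Step 2 (normalized increments).} For a history $\omega$ of length $l-1$ and $w>0$, put
$$
\xi_l(\omega,w,\beta)=\frac1w\big(F_l(\omega,w,\beta)-\ee F_l(\omega,w,B)\big).
$$
When $w=0$, $F_l$ does not depend on $\beta$, and we put $\xi_l=0$. Along every history we have $F_l\le F_{l-1}+w_l\xi_l$, and so
\begin{equation}\label{tele}
F_k\le F_0+\sum_{l=1}^kw_l\xi_l.
\end{equation}
Changing one observation of $\beta_l$ changes $F_k$ by at most $w_l/m$. Expectations and maxima preserve this property, so it holds for $F_l$ as well. By \eqref{McD}, for fixed $\omega$ and $w$,
\begin{equation}\label{subg}
\ee e^{\lambda\xi_l(\omega,w,B)}\le e^{\lambda^2/(8m)}.
\end{equation}

\smallskip
{\bf Step 3 (a union bound for each length).} Let $u=\sqrt{2\log N/m}$. Fix $l\le k$, admissible weights $w_1,\dots,w_l$ and distinct indices $i_1,\dots,i_l$. Let $\Sigma_l=\xi_1+\dots+\xi_l$, evaluated along $(w_1,B_{i_1},\dots,w_l,B_{i_l})$. Successive conditioning and \eqref{subg} give
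$$\pp(\Sigma_l>lu)\le e^{-2mlu^2}=N^{-4l}.$$
For each $l$ there are at most $((km+1)N)^l\le N^{3l}$ choices of weights and indices. Hence, outside an event of probability at most $\sum_{l\ge1}N^{-l}\le2/N$, we have $\Sigma_l\le lu$ for all $l$ and all choices.

\smallskip
{\bf Step 4 (summation by parts).} We work outside this event. Take indices and weights as in \eqref{defU}, and round each $w_l$ down to a multiple $w_l'$ of $1/(km)$. The sequence $w'$ is admissible and non-increasing, and $\sum_l(w_l-w_l')\le1/m$. Along the history $(w_l',B_{i_l})_{l\le k}$, with $w'_{k+1}=0$,
$$
\sum_{l=1}^kw_l'\xi_l=\sum_{l=1}^k(w_l'-w_{l+1}')\Sigma_l\le u\sum_{l=1}^k(w_l'-w_{l+1}')\,l=u\sum_{l=1}^kw'_l\le u.
$$
By \eqref{tele},
$$
R_*\Big(\sum_lw_lB_{i_l}\Big)\le\frac1m+R_*\Big(\sum_lw_l'B_{i_l}\Big)\le\frac1m+\tau+F_k\le\frac1m+\tau+F_0+u.
$$
On the exceptional event we use $U\le1$. Since $\log N\ge1$ and $N\ge\max(k,m)$, \eqref{F0} gives
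$$
\ee U-\tau\le F_0+u+\frac1m+\frac2N
\le\Big(\frac1{\sqrt2}+\frac12+\sqrt2+3\Big)\sqrt{\frac{\log N}{m}}
\le8\sqrt{\frac{k\log N}{n}}.
$$
Inserting this into \eqref{defU} finishes the proof.
\end{proof}

\subsection{The upper bound}

We may assume that $k\le n$, since otherwise the bound in \eqref{main} exceeds $1$. Fix $\mu\in\PP(S)$. We apply Lemma \ref{lemSp} with $T=\supp\mu$, $F=R_*$ and $\gamma=\gamma_k$. Its hypothesis follows from \eqref{minimax} for the family $\{(\delta_z,s(z));\ z\in T\}$.

Let $\mu'$ be the average of $n^2$ independent copies of the resulting $\rho$. By concavity and by Lemma \ref{lemRes},
$$\ee R_*(\mu')\ge R_*(\mu)-\gamma_k,\qquad\ee\phi_{\mu'}(n)\le\phi_\mu(n)+\frac1{2n}.$$
The law $\mu'$ has at most $n^3$ atoms. Applying \eqref{atoms} and Proposition \ref{propKey} to it, with $N=n^5$, we get
$$
R_*(\mu')\le\phi_{\mu'}(n^5)+\frac1{2n}\le\phi_{\mu'}(n)+\gamma_k+8\sqrt{\frac{5k\log n}{n}}+\frac1{2n}.
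$$
Take expectations. Since $8\sqrt5<18$ and $1/n\le\sqrt{\log n/n}$, we obtain \eqref{main}. The choice $k=\hel(\vep/3)$ then gives \eqref{main2}. \qed

\section{Proofs of the results of Section 3}

\subsection{Proof of Theorem \ref{thmB}}

For $\nu\in\PP(S\times[0,1])$ with first marginal $\nu_S$, put
$$
D(\nu)=\inf_{h\in\HH}\int\big(h(z)-t\big)\,\nu(dz,dt)=R_*(\nu_S)-\int t\,d\nu.
$$
This is a concave function of $\nu$, bounded above by $1$.

\begin{proof}[Proof of part (1)]
Let $0<\kappa<\kappa_k(\KK)$. After a common shift of the levels, there are families $A_1,\dots,A_k$ with $V_\KK(A_i)>\kappa$, all of whose transversals have violation at most $0$. The levels are then non-negative, and replacing each level $t$ by $\min(t,1)$ preserves both properties.

By \eqref{minimax} there are $\nu_i\in\PP(A_i)$ with $D(\nu_i)>\kappa$. Their average $\nu$ satisfies $D(\nu)>\kappa$. Draw $n$ constraints from $\nu$, each time by first choosing a uniform color. Those whose color appears for the first time form part of a transversal. The expected number of the others is at most $n^2/(2k)$, and each is violated by at most $1$. Hence
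$$\phi_{\nu_S}(n)-\int t\,d\nu\le\frac{n}{2k},$$
and so $\kappa<D(\nu)\le b_n+n/(2k)$.
\end{proof}

We prove parts (2) and (3) together. Write $\kappa=\kappa_k(\GG)$, and let $c=1$ if $\GG=\KK$ and $c=k$ if $\GG=\HH$. Let $W_\ell$ be the set of $\ell$-tuples in $S\times[0,1]$ whose violation $V_\HH$ is at most $0$.

The first lemma says that $W_\ell$ is exponentially unlikely under any $\nu$ with $D(\nu)>2\kappa$. The second builds, from a biased sample, a law $\nu$ with large $D(\nu)$ under which $W_\ell$ is not too unlikely.

\begin{lem}\label{lemRare}
For every $\nu\in\PP(S\times[0,1])$ and $\ell\ge1$,
$$
D(\nu)\le2\kappa+\frac{2c}{\ell}\Big(k\log(e\ell2^k)+\log\frac1{\nu^{\otimes\ell}(W_\ell)}\Big).
$$
\end{lem}

\begin{proof}
Call a non-empty set $A$ of point constraints \emph{heavy} if $V_\GG(A)>\kappa$.

\smallskip
{\bf Step 1 (decomposition of $\nu$).} We construct a random pair $(\rho,g)$, with $\rho\in\PP_k(\supp\nu)$ and $g\in[0,1]$, such that
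\begin{equation}\label{rows}
\aligned
&\ee\rho=\nu,\qquad\ee g\ge\big(D(\nu)-2\kappa\big)/c,\\
&\rho(A)\le1-g\quad\text{for every non-heavy }A\subset\supp\rho.
\endaligned
\end{equation}

Suppose that $\GG=\KK$. We apply Lemma \ref{lemSp} with $T=\supp\nu$, $F=D$ and $\gamma=\kappa$. Its hypothesis follows from \eqref{minimax} and \eqref{uncolor} for the constraints $(z,t+s(z,t))$. This gives $\rho$ with $\ee\rho=\nu$ and $\ee D(\rho)\ge D(\nu)-\kappa$. Since $h(z)-t\le1$, every non-heavy $A$ satisfies $D(\rho)\le\kappa+1-\rho(A)$. So $g=(D(\rho)-\kappa)^+$ has the required properties.

Suppose that $\GG=\HH$. Start from the measure $\nu$. As long as the remaining measure is non-zero and its support has violation greater than $2\kappa$, this support contains a heavy set with at most $k$ elements, by \eqref{uncolor}. Subtract the largest possible multiple of the uniform law on that set. Each subtraction removes an atom, so the procedure stops. If $\alpha$ is the total mass subtracted, then $D(\nu)\le2\kappa+\alpha$.

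We have written $\nu$ as a mixture of uniform laws on heavy sets, of total weight $\alpha$, and of Dirac measures. Take $g=1/k$ for the former and $g=0$ for the latter. A non-heavy subset of a heavy set is a proper subset, so \eqref{rows} holds.

\smallskip
{\bf Step 2 (counting).} Take independent copies $(\rho_i,g_i)$, $i\le\ell$. We apply Lemma \ref{lemSauer} to the spaces $(\supp\rho_i,\rho_i)$, their heavy subsets, the numbers $a_i=e^{-g_i}$ and the set $W=W_\ell\cap\prod_i\supp\rho_i$.

If $W$ covered a box with $k$ or more sides, we would obtain $k$ heavy sets all of whose transversals satisfy $V_\GG\le V_\HH\le0$. This contradicts the definition of $\kappa$. There are at most $(\ell2^k)^k$ boxes with fewer than $k$ sides, and each has weight at most $e^k\exp(-\sum_ig_i)$. Therefore
$$
(\rho_1\otimes\dots\otimes\rho_\ell)(W_\ell)\le(e\ell2^k)^k\prod_{i=1}^\ell e^{-g_i}.
$$
Take expectations, and use $e^{-g}\le1-g/2$ on $[0,1]$. This gives
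$$\nu^{\otimes\ell}(W_\ell)\le(e\ell2^k)^k\,e^{-\ell\,\ee g/2},$$
and the lemma follows from \eqref{rows}.
\end{proof}

The next proof uses the pinning technique of Montanari \cite{Montanari} and Raghavendra--Tan \cite{RT}.

\begin{lem}\label{lemPin}
Let $\mu\in\PP(S)$, let $\Lambda=\log(n+1)$, and let $J,\ell$ be positive integers with $J\ell\le n/2$. There is a random $\nu\in\PP(S\times[0,1])$ such that
$$
\ee D(\nu)\ge R_*(\mu)-\phi_\mu(n)-\frac1n-\sqrt{\frac{J\ell\Lambda}{n}},\qquad
\ee\log\frac1{\nu^{\otimes\ell}(W_\ell)}\le\frac{2\ell\Lambda}{J}.
$$
\end{lem}

\begin{proof}
Let $\hat h$ minimize $L_n(h)$ over the closure of $\HH$ in $[0,1]^{\supp\mu}$, and choose it as a function of $L_n$ only. Put
$$T_i=\lceil n\hat h(Z_i)\rceil/n,\qquad X_i=(Z_i,T_i).$$
The sequence $X_1,\dots,X_n$ is exchangeable, and any $\ell$ of its terms form an element of $W_\ell$. Each $T_i$ takes at most $n+1$ values, and $\ee T_i\le\phi_\mu(n)+1/n$.

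For $0\le j<n$, let $u_j=\Ent(X_{j+1}\,|\,X_{\le j})-\Ent(\mu)$. By exchangeability, $u_j$ is non-increasing. Moreover $u_0\le\Lambda$ and
$$\sum_{j<n}u_j=\Ent(X_{\le n})-\Ent(Z_{\le n})\ge0.$$
Thus $j\Lambda+(n-j)u_j\ge0$, which gives $u_j\ge-\Lambda$ for $j\le n/2$. Consequently there is $j\in\{0,\ell,\dots,(J-1)\ell\}$ with $u_j-u_{j+\ell}\le2\Lambda/J$.

Let $\pi$ be the conditional law of $(X_{j+1},\dots,X_{j+\ell})$ given $X_{\le j}$, and let $\nu$ be its common marginal. Since $\pi(W_\ell)=1$,
$$
\ee\log\frac1{\nu^{\otimes\ell}(W_\ell)}\le\ee H(\pi|\nu^{\otimes\ell})=\sum_{i=j}^{j+\ell-1}(u_j-u_i)\le\frac{2\ell\Lambda}{J}.
$$

Next, the variables $Z_{j+1},\dots,Z_n$ are independent of each other and of $Z_{\le j}$. Hence
$$
(n-j)\,\ee H(\nu_S|\mu)=\sum_{i>j}I(Z_i;X_{\le j})\le I(Z_{>j};X_{\le j})\le\Ent(T_{\le j})\le j\Lambda.
$$
Pinsker's inequality gives $\ee\|\nu_S-\mu\|_{TV}\le\sqrt{J\ell\Lambda/n}$. Since $\ee\int t\,d\nu=\ee T_{j+1}$, the bound on $\ee D(\nu)$ follows.
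\end{proof}

\begin{proof}[Proof of parts (2) and (3)]
Let $\Lambda=\log(n+1)\ge1$ and $\eta=(c^2k^2\Lambda^3/n)^{1/4}$. We must show that $b_n\le2\kappa+13\eta$, so we may assume that $\eta\le1/13$. Choose
$$\ell=\lceil ck^2\Lambda/\eta\rceil,\qquad J=\lceil c\Lambda/\eta\rceil.$$
Then $J\ell\le4c^2k^2\Lambda^2/\eta^2=4\eta^2n/\Lambda\le n/2$, and $\log(e\ell2^k)\le3k\Lambda$. Apply Lemma \ref{lemRare} to the random law of Lemma \ref{lemPin} and take expectations:
$$
\aligned
R_*(\mu)-\phi_\mu(n)&\le2\kappa+\frac1n+\sqrt{\frac{J\ell\Lambda}{n}}+\frac{6ck^2\Lambda}{\ell}+\frac{4c\Lambda}{J}\\
&\le2\kappa+\eta+2\eta+6\eta+4\eta.
\endaligned
$$
This holds for every $\mu\in\PP(S)$.
\end{proof}

\subsection{Proof of Theorem \ref{thmC}}

Januszkiewicz and \'Swi\c{a}tkowski constructed finite flag-no-square pseudomanifolds in every dimension. In terms of their graphs, the result reads as follows.

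\begin{thm}[\cite{JS03}; see also \cite{JS06}]\label{thmJS}
For every $d\ge2$ there is a non-empty finite graph $G_d$ with no induced $4$-cycle, in which every maximal clique has $d$ vertices and every clique with $d-1$ vertices lies in at least two maximal cliques.
\end{thm}

Let $G$ be the disjoint union of the graphs $G_d$. Let $S$ be its vertex set, $\Theta$ the set of its cliques, and $Q(z,\theta)=\mathbf 1_{\{z\notin\theta\}}$.

\smallskip
{\bf Step 1 (few maximal cliques).} A graph with $m$ vertices and no induced $4$-cycle has at most $m^2$ maximal cliques. This is due to Farber \cite{Farber}, and we recall the argument.

Fix a vertex $v$. The map $K\mapsto K\setminus\{v\}$ is injective on maximal cliques. Suppose that $K\setminus\{v\}$ is not maximal in the graph with $v$ deleted. Then $v\in K$, and some vertex $u\ne v$, not adjacent to $v$, is adjacent to all of $K\setminus\{v\}$. The common neighbors of $u$ and $v$ form a clique, so $K$ consists of them and of $v$. Thus $K$ is determined by $u$. Adding $v$ therefore increases the count by at most $m-1$, and the claim follows by induction.

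\smallskip
{\bf Step 2 (proof of (1)).} Condition on $L_{2n}$, and let $K$ range over the maximal cliques of the graph induced on its support. Then
$$R_*(L_{2n})-R_*(L_n)\le\max_K\big(L_n(K)-L_{2n}(K)\big).$$
There are at most $4n^2$ such cliques, and $L_n$ is a sample drawn without replacement. So $\phi_\mu(2n)-\phi_\mu(n)\le\sqrt{\log(2n)/n}$. Summing over the sample sizes $2^jn$ and using \eqref{atoms},
$$
R_*(\mu)-\phi_\mu(n)\le\sqrt{\frac{\log(2n)}{n}}\ \sum_{j\ge0}\sqrt{\frac{j+1}{2^j}}\le6\sqrt{\frac{\log(2n)}{n}}.
$$

\smallskip
{\bf Step 3 (proof of (2)).} Choose a maximal clique $\sigma$ of $G_d$ uniformly at random, and let $\mu$ be the uniform law on $\sigma$. Then $R_*(\mu)=0$. Draw the sample and a test point $Z$ from $\mu$. With probability $(1-1/d)^n$, the point $Z$ does not occur in the sample.

Condition on this event, on the sample and on $\sigma\setminus\{Z\}$. Then $Z$ is uniform among the vertices that complete $\sigma\setminus\{Z\}$ to a maximal clique. There are at least two such vertices. They are pairwise non-adjacent, because $G_d$ has no clique with $d+1$ vertices. So $\hat\theta_n$ contains at most one of them, and
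$$\ee Q(Z,\hat\theta_n)\ge\tfrac12(1-1/d)^n.$$
The same bound holds for at least one value of $\sigma$. Letting $d\to\infty$ proves (2). \qed

\section{Appendix}

We first prove the counting lemma used in Lemma \ref{lemRare}. It is a weighted form of the generalizations of Sauer's lemma due to Karpovsky--Milman \cite{KM} and Daniely--Schapira--Shahaf \cite{DSS}, and the induction is modeled on Pajor's proof of Sauer's lemma.

Let $(E_i,p_i)$, $i\le\ell$, be finite probability spaces. In each $E_i$, certain non-empty subsets are called heavy, and every other subset has measure at most $a_i$. A \emph{box} consists of a set $I\subset\{1,\dots,\ell\}$ and of heavy sets $A_i\subset E_i$, $i\in I$, called its \emph{sides}. Its \emph{weight} is $\prod_{i\notin I}a_i$. A set $W\subset\prod_iE_i$ \emph{covers} the box if its projection onto the coordinates in $I$ contains $\prod_{i\in I}A_i$. For $I=\emptyset$ this means that $W\neq\emptyset$.

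\begin{lem}\label{lemSauer}
$(p_1\otimes\dots\otimes p_\ell)(W)$ is at most the total weight of the boxes covered by $W$.
\end{lem}

\begin{proof}
We use induction on $\ell$, the case $\ell=0$ being trivial. For $x\in E_\ell$, let $W_x$ be the section of $W$ at $x$. For a box $\beta$ in the first $\ell-1$ coordinates, let $\operatorname{wt}(\beta)$ be its weight there, and let $A(\beta)=\{x;\ W_x\text{ covers }\beta\}$. By the induction hypothesis,
$$(p_1\otimes\dots\otimes p_\ell)(W)\le\sum_\beta\operatorname{wt}(\beta)\,p_\ell(A(\beta)).$$
If $A(\beta)$ is heavy, then $W$ covers the box $\beta\times A(\beta)$, whose weight is $\operatorname{wt}(\beta)$. If $A(\beta)$ is non-empty and not heavy, then $W$ covers $\beta$, whose weight in $\ell$ coordinates is $\operatorname{wt}(\beta)a_\ell$. In both cases this weight is at least the corresponding term of the sum. Distinct boxes $\beta$ give distinct covered boxes.
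\end{proof}

Finally we show that the quadratic dependence on $k$ in Theorem \ref{thmB}(2) cannot be avoided. Take $k=30r$ in the following statement.

\begin{prop}\label{propSq}
For every integer $r\ge4$ there is a finite machine such that $\kappa_k(\KK)\le3r/(2k)$ for all $k$, and $b_n\ge1/4$ for all $n\le r^2/4$.
\end{prop}

\begin{proof}
Let $S=\{1,\dots,r^2\}\times\{0,1\}$. A parameter consists of a classifier $f$ and a set $E$ of at most $r$ inputs. Its loss at $(x,y)$ is $1$ if $f(x)\ne y$ and $x\notin E$, and is $0$ otherwise.

Under the uniform law, $R_*(\mu)=\frac12(1-1/r)\ge3/8$. Fitting the first occurrence of each input shows that $\phi_\mu(n)\le n/(2r^2)$. This proves the bound on $b_n$.

Given levels $t(x,y)\in[0,\infty]$, there is $h\in\KK$ with $h\le t$ if and only if
\begin{equation}\label{feas}
\sum_x\big(1-t(x,0)-t(x,1)\big)^+\le r.
\end{equation}
Indeed, $1-h(x,0)-h(x,1)$ is the probability that $x\in E$. These probabilities can be any numbers in $[0,1]$ with sum at most $r$, and $f$ can be randomized independently of $E$.

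Let $0<\kappa<\kappa_k(\KK)$. Choose $A_1,\dots,A_k$ with $V_\KK(A_i)>\kappa$ such that every transversal can be satisfied. Let $t_i(x,y)\ge0$ be the least level attached to $(x,y)$ in $A_i$, or $\infty$ if there is none. Put $w_i(x)=(1-t_i(x,0)-t_i(x,1))^+\le1$. By \eqref{feas},
\begin{equation}\label{far}
\sum_x\big(w_i(x)-2\kappa\big)^+>r\qquad\text{for every }i.
\end{equation}
In particular $2\kappa<1$.

Go through the inputs one by one. If at least two unused colors satisfy $w_i(x)>2\kappa$, mark $x$, use the two unused colors with the largest values $w_i(x)$, and let $v(x)$ be the smaller of these two values. Take the constraint of least level at $(x,0)$ from one of these colors and the one at $(x,1)$ from the other. One of the two ways of doing so contributes at least $v(x)$ to the sum in \eqref{feas}. The selected constraints form part of a transversal, so $\sum_{x\text{ marked}}v(x)\le r$. Hence at most $r/\kappa$ colors are used.

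A color $i$ that is never used satisfies $w_i(x)\le v(x)$ at every marked input. The marked inputs therefore contribute at most $(1-2\kappa)r$ to \eqref{far}, and more than $2\kappa r$ unmarked inputs have $w_i(x)>2\kappa$. Each unmarked input has this property for at most one such color. It follows that
$$k\le\frac r\kappa+\frac{r^2}{2\kappa r}=\frac{3r}{2\kappa},$$
as claimed.
\end{proof}

\end{document}
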